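# Oblivious Equilibrium without Light Tails: A Phase Transition in the Logit Quality Ladder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what oblivious equilibria become when the light-tail condition fails. We work in a logit quality ladder with a small appreciation shock, where the appeal of a product of quality $x$ grows like $x^\theta$. We prove that oblivious equilibria have the asymptotic Markov equilibrium property if and only if $\theta\le 1$. We then identify their large-market limit, for every $\theta>1$ when prices are fixed and for $\theta$ in an interval above one when firms set prices. A Poisson number of equal dominant firms share the market, and its mean $\lambda$ solves an equal-area equation. The gain from deviating converges to a positive limit, which we determine, while the standard error bound diverges. We also show that the light-tail condition is not necessary for the approximation to work.

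## 1 Introduction

In an oblivious equilibrium, each firm optimizes against the long-run average state of its industry. Weintraub, Benkard, and Van Roy [1, 2] introduced the concept. They showed that, under a light-tail condition, the gain from deviating vanishes in large markets, which they call the asymptotic Markov equilibrium (AME) property. In their experiments with a logit quality ladder, the error bound depended most on the importance consumers attach to quality.

In this paper we ask what the oblivious equilibria of that industry converge to when quality matters so much that tails are not light. The question is specific to oblivious equilibrium, which is defined for finitely many firms. It can put probability $1/n$ on states where one of the $n$ firms holds much of the market. A continuum of firms cannot represent this.

The closest earlier work is by Adlakha, Johari, and Weintraub [3], building on [4]. For the continuum quality ladder with decreasing returns ($\theta<1$), they prove that stationary equilibria exist, have light tails, and have the AME property. They suggest that increasing returns would lead to concentration. Later work gives further existence results for continuum models [5], including one with fat tails [6], or changes the solution concept so that firms track dominant rivals [7, 8]. To our knowledge, the limit of oblivious equilibria under increasing returns has not been determined.

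We assume that quality occasionally rises without investment. The AME property then holds exactly when $\theta\le1$, and at $\theta=1$ it can hold even though the light-tail condition fails. We obtain the full limit for all $\theta>1$ under fixed prices, and for $\theta$ sufficiently close to one under price competition. A Poisson number of firms have quality proportional to market size, and no other firm invests. With probability $e^{-\lambda}$ there is no dominant firm, so the whole industry is deterred by a rival that is absent. In the limit, this event accounts for the entire gain from deviating at any fixed state.

Several ideas have precedents. That escalating quality expenditure keeps large markets concentrated is due to Sutton [9]. Equal-area (Maxwell) rules for bistable birth–death chains are known in physics [10]. So is the condensation of mass onto one site or finitely many [11, 12]. In those physical models the transition rates are given, whereas here they come from optimization and equilibrium forces them to the coexistence point.

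All proofs are in the Appendix.

## 2 A Stochastic Dynamic Game

We use the framework of [1] with the logit demand of [2, 13]. The market has size $m$ and contains $n$ firms, where $n/m\to a>0$. Each firm has a quality $x\in\mathbb N=\{0,1,\dots\}$. We write $\Delta$ for a forward difference in $x$.

**Profits.** Quality $x$ gives a product the *weight* $q(x)>0$. We assume that $q$ is strictly increasing and that, for some $\theta>0$,
$$\Delta q(x)\sim\theta x^{\theta-1}\qquad(x\to\infty).$$
The standard example is $q(x)=(\psi+x)^\theta$.

A consumer with income $I$ receives utility $\log q(x)+\eta\log(I-\text{price})$ plus a logit shock, and has an outside option. Firms have a common marginal cost, which we write as $I-(1+\eta)r$ with $r>0$. For a market share $\sigma$, put $\omega=1-\sigma$ and $D=1+\eta\omega$. The pricing first-order condition gives the markup $(1+\eta)r/D$. Define
$$T(\sigma)=\sigma\left(\frac{D}{(1+\eta)\omega}\right)^{\eta},\qquad S=T^{-1},\qquad R(\sigma)=\frac{(1+\eta)r\sigma}{D}.$$
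Substituting the markups into demand puts the pricing equilibrium in aggregative form. A firm with $s(y)$ rivals at each quality $y$ earns $\pi_m(x,s)=mR(S(q(x)/H))$, where $H$ solves
$$\frac{q_o}{H}+S\Big(\frac{q(x)}{H}\Big)+\sum_y s(y)\,S\Big(\frac{q(y)}{H}\Big)=1. \tag{2.1}$$
The constant $q_o>0$ represents the outside option. Equation (2.1) also defines profits for fractional $s$.

We include the case $\eta=0$, in which prices are fixed and $S(z)=z$ for all $z\ge0$. For every $\eta\ge0$, $S(z)/z$ is nonincreasing and tends to one as $z\to0$.

**Dynamics.** An investment $\iota\ge0$ costs $d\iota$ and succeeds with probability $p=b\iota/(1+b\iota)$, as in [13]. Quality depreciates with probability $\delta\in(0,1)$. We also include an appreciation shock of probability $\gamma$, a device from the computational literature that prevents state zero from being absorbing. Independently across firms, quality moves up or down one level with probabilities
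$$A(\iota)=\gamma+(1-\gamma)(1-\delta)p,\qquad B(\iota)=(1-\gamma)\delta(1-p).$$
A downward move at zero leaves quality unchanged. We assume throughout that
$$0<\rho:=\frac{\gamma}{(1-\gamma)\delta}<1 .$$
Firms discount by $\beta\in(0,1)$.

Define
$$\chi=\frac1{(1-\gamma)\delta}-1,\qquad k=1+\frac{1-\rho}{\chi},\qquad h(z)=\log\big(\rho+\chi(k\sqrt z-1)^+\big).$$
The function $h$ depends only on $\gamma$ and $\delta$. It is Lipschitz, nondecreasing, and unbounded. It equals $\log\rho$ on $[0,k^{-2}]$, and $h(1)=0<h'(1)$. Without loss of generality, we choose the unit of money so that
$$\frac{(1-\beta)d}{b\beta(1-\gamma)}=k^{-2}.$$

## 3 Oblivious Equilibrium

An oblivious strategy $\mu$ maps a firm's own quality to its investment. Let $f$ be the invariant distribution of a firm using $\mu$, and let $\tilde s=nf$. The strategy is an *oblivious equilibrium* if it is optimal at every quality for the profit function $\pi_m(\cdot,\tilde s)$.

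The next lemma links the shape of the profit function to the shape of $f$.

**Lemma 3.1.** *Let $\pi\geq0$ be an increasing profit function of polynomial growth, and set $\Delta\pi(y)=0$ for $y<0$. The single-firm problem has a unique optimal stationary strategy. It has the form $b\mu(x)=(k\sqrt{M(x)}-1)^+$, where*
$$(1-\beta)\sum_{t\ge0}\beta^t\min_{|y-x|\le t+1}\Delta\pi(y)\ \le\ M(x)\ \le\ (1-\beta)\sum_{t\ge0}\beta^t\max_{|y-x|\le t+1}\Delta\pi(y). \tag{3.1}$$
*If $f$ is an invariant distribution under $\mu$, then for $x<y$,*
$$\Big|\log\frac{f(y)}{f(x)}-\sum_{x<j\le y}h(M(j))\Big|\le\log\frac1\gamma. \tag{3.2}$$

Thus firms drift up where a local average of marginal profit exceeds one, and down where it is below one.

**Proposition 3.1.** *An oblivious equilibrium exists for every $m$.*

From now on we fix an arbitrary sequence of oblivious equilibria $\mu^{(m)}$. We do not assume uniqueness.

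## 4 Asymptotic Results

Consider a firm at quality $x$ whose $n-1$ rivals use $\mu^{(m)}$ and start from independent draws from $f$. Let $s_t$ be the state of the rivals. Let $\Gamma_m(x,s_0)\ge0$ be the firm's gain in expected discounted payoff from replacing $\mu^{(m)}$ by a best response that observes $s_t$. Put $\mathcal E_m(x)=E[\Gamma_m(x,s_0)]$. Following [1], the sequence has the *AME property* if $\mathcal E_m(x)\to0$ for every $x$. Using $n$ rivals here, or $(n-1)f$ for $\tilde s$, would change none of our arguments.

**Theorem 4.1.** *For every $\eta\ge0$, the sequence has the AME property if and only if $\theta\le1$. If $\theta>1$, then $\liminf_m\mathcal E_m(x)>0$ for every $x$, and the expected number of firms that invest stays bounded. Moreover, for $\theta>1$ there is $c>0$ such that, for every $\epsilon>0$ and all large $m$, each of the following events has stationary probability at least $c$:*

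1. *No firm invests, and every market share is below $\epsilon$.*
2. *One firm has a market share above $1-\epsilon$.*

To describe the limit, consider a market with no outside option and $\lambda$ identical rivals, where $\lambda$ need not be an integer. A firm whose quality is $u$ times theirs obtains the share $\sigma$ that solves
$$T(\sigma)=u^\theta\,T\big((1-\sigma)/\lambda\big).$$
Let $P_\lambda(u)=R(\sigma)/r$. The *equal-area equation* is
$$J(\lambda):=\int_0^1h\left(\frac{P_\lambda'(u)}{P_\lambda'(1)}\right)du=0. \tag{4.1}$$
With fixed prices, $P_\lambda(u)=u^\theta/(\lambda+u^\theta)$, and the equation reads
$$\int_0^1h\left(u^{\theta-1}\Big(\frac{\lambda+1}{\lambda+u^\theta}\Big)^2\right)du=0. \tag{4.2}$$

**Theorem 4.2.** *There are constants $\bar\theta=\bar\theta(\eta,\gamma,\delta)>1$ and $\lambda_0=\lambda_0(\eta)$, with $\bar\theta=\infty$ and $\lambda_0=0$ when $\eta=0$, such that the following holds for $1<\theta<\bar\theta$. Equation (4.1) has a unique root $\lambda>\lambda_0$, and there are thresholds $X_m=\Theta(m)$ for which, under the invariant distribution:*

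1. *The number $K_m$ of firms above $X_m$ converges in law to a Poisson variable with mean $\lambda$.*
2. *With probability tending to one, each of these firms has quality $(rP_\lambda'(1)+o(1))m$ and market share $1/K_m+o(1)$.*
3. *With probability tending to one, all other firms have quality $O(\log m)$ and invest nothing. Also $f(x)\to(1-\rho)\rho^x$ for each $x$.*

To see where (4.1) comes from, note that increasing returns make profit S-shaped in quality. Firms therefore drift down at low qualities, up at intermediate ones, and down again at high ones. By (3.2), $f$ has two peaks, and the logarithm of the ratio of their heights is approximately a multiple of $mJ(\lambda)$. A negative value would leave no dominant firms. A positive value would send almost every firm to the upper peak, where they cannot all have large shares. Equilibrium forces the value zero.

The light-tail condition [1, Assumption 4.1] requires a maximal semi-elasticity $g(x)$ of profits to have uniformly small tail expectations under the equilibrium distributions. Here $g(x)\ge q(x)/q(0)$, as one sees by placing all firms at zero in (2.1) and letting $n\to\infty$. Equality holds when $\eta=0$. The condition therefore implies that $q$ is uniformly integrable under these distributions.

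**Theorem 4.3.** *Let $\eta\geq0$, $q(0)=1$, and $\Delta q(x)=1-(x+2)^{-1/2}$, so that $\theta=1$. If $r/a$ is sufficiently large, every sequence of oblivious equilibria has the AME property, but $q$ is not uniformly integrable and the light-tail condition fails. Profits do not vanish: $\pi_m(x,\tilde s)\to q(x)$.*

## 5 Error Bounds

Let $Q=\sum_x(1-\rho)\rho^xq(x)$. In a large industry where nobody invests, a firm at quality $x$ earns approximately $rq(x)/(aQ)$. Let $G(x)$ be the optimal value minus the value of never investing, in the single-firm problem with this profit function.

We compare the true error with the bound of [1, Theorem 5.1],
$$\mathcal B_m(x)=\frac{E\big[\sup_y\big(\pi_m(y,s_0)-\pi_m(y,\tilde s)\big)\big]}{1-\beta}+\sum_ya_x(y)\big(\pi_m(y,\tilde s)-E[\pi_m(y,s_0)]\big).$$
Here $a_x(y)$ is the expected discounted number of visits to $y$ from $x$.

**Theorem 5.1.** *For every $\eta\ge0$, $\theta>1$, and $x$, we have $\mathcal E_m(x)=\Theta(1)$ and $\mathcal B_m(x)=\Theta(m)$. Under the hypotheses of Theorem 4.2,*
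$$\lim_{m\to\infty}\mathcal E_m(x)=e^{-\lambda}G(x)>0 .$$

The experiments in [1] found the bound to be up to 10 to 20 times the true gain. With increasing returns, the ratio grows linearly in market size.

## 6 Application: Market Structure

Under the hypotheses of Theorem 4.2, the expected Herfindahl index converges to $E[K^{-1}\mathbf 1_{\{K\ge1\}}]$, where $K$ is Poisson with mean $\lambda$. Predicted concentration can therefore be read from one scalar equation.

**Corollary 6.1.** *In Theorem 4.2, $\lambda$ depends only on $\theta,\eta,\gamma,\delta$. For every $\eta\ge0$,*
$$\lim_{\theta\downarrow1}(\theta-1)\lambda=1 .$$
*If $\eta=0$, then $\lambda\to0$ as $\theta\to\infty$.*

We draw three conclusions for this range of parameters.

1. The discount factor and the cost of investment affect the quality of the dominant firms, but not the limiting law of their number. An investment subsidy leaves limiting concentration unchanged.
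2. Just above the threshold, the limiting Herfindahl index is asymptotic to $\theta-1$, while the error carries the factor $\exp(-(1+o(1))/(\theta-1))$. The failure of the AME property may therefore be very hard to detect there.
3. With fixed prices, predicted concentration is not monotone in $\theta$. The limiting index tends to zero both as $\theta\downarrow1$ and as $\theta\to\infty$. In the second case, the industry almost never contains the dominant firm that deters everyone from investing.

## 7 Conclusions and Future Research

In the logit quality ladder with appreciation shocks, the AME property holds up to and including constant returns, and fails beyond them. In the range covered by Theorem 4.2, oblivious equilibria still have a unique limit, which is a Poisson oligopoly.

We have not identified the limit under price competition with large $\theta$, although Theorem 4.1 and the first part of Theorem 5.1 apply there. Our results concern invariant distributions of oblivious equilibria. They do not describe the speed of convergence to those distributions or the market structure of exact Markov perfect equilibria.

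## Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $m$ or on the state, and may change from line to line. Asymptotic statements are for large $m$. We write $s[Y,\infty)$ for $\sum_{y\ge Y}s(y)$, and similarly for $f$.

### A.1 Best responses and profits

**Proof of Lemma 3.1.** Since steps are bounded, the optimal value $V$ has polynomial growth. With $\Delta V(-1)=0$, Bellman's equation is
$$(1-\beta)V(x)=\pi(x)+\max_{\iota\ge0}U_x(\iota),\qquad U_x(\iota)=-d\iota+\beta\big[A(\iota)\Delta V(x)-B(\iota)\Delta V(x-1)\big].$$
A stationary strategy is optimal exactly when it attains every maximum.

The difference $\max U_{x+1}-\max U_x$ lies between the values of $U_{x+1}-U_x$ at the two maximizers. It therefore equals $U_{x+1}(\iota)-U_x(\iota)$ for some $\iota$. With $A,B$ evaluated at this $\iota$,
$$\Delta V(x)=\Delta\pi(x)+\beta\big[A\,\Delta V(x+1)+B\,\Delta V(x-1)+(1-A-B)\Delta V(x)\big].$$
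Iterating gives $\Delta V(x)=\sum_t\beta^tE[\Delta\pi(Z_t)]$, for a nearest-neighbor chain $Z$ started at $x$ and absorbed at $-1$. Hence
$$M(x):=(1-\beta)\big[(1-\delta)\Delta V(x)+\delta\Delta V(x-1)\big]$$
satisfies (3.1). Maximizing $U_x$ gives the unique investment stated in the lemma.

Write $A_x,B_x$ for the transition probabilities at $\mu(x)$. Then $A_x/B_x=\rho+\chi b\mu(x)=e^{h(M(x))}$. Detailed balance gives
$$f(y)A_y=f(x)A_x\prod_{x<j\le y}A_j/B_j.$$
Since $\gamma\le A_x\le1$, (3.2) follows. ∎

Fix a rival state $s$ with $\sum_y s(y)q(y)<\infty$. Let $\Pi(w)$ be the profit of a firm with weight $w\ge0$, and let $H_0$ be the value of $H$ at $w=0$. Define $v$, $W$, and $F$ by
$$v=\frac{mr}{H_0},\qquad W=q_o+\sum_ys(y)q(y)S'\Big(\frac{q(y)}{H_0}\Big),\qquad \Pi(w)=vWF(w/W).$$

**Lemma A.1.** *There are constants $c_0,\tau_0,C>0$, depending only on $\eta$, such that $F(0)=0$, $F'(0)=1$,*
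$$0<F'(z)\le(1+z)^{-c_0}\qquad(z\ge0),$$
*and the first four derivatives of $F$ are bounded by $C$ on $[0,\tau_0]$. Moreover, $w\Pi'(w)\le(1+\eta)mr$, and*
$$H_0\ \ge\ W\ \ge\ C^{-1}q(Y)\big(s[Y,\infty)-C\big)\qquad\text{for all }Y. \tag{A.1}$$

*Proof.* The first inequality in (A.1) follows from $zS'(z)\le S(z)$. For the second, rivals with weight above $H_0$ have total mass at most $1/S(1)$, and $S'$ is bounded away from zero on $[0,1]$.

If $\eta=0$, then $W=H_0$ and $F(z)=z/(1+z)$, and we take $c_0=2$.

Let $\eta>0$, and use $\ell=\log(H/H_0)$ as a parameter. The firm's share $\sigma$ and weight $w$ satisfy
$$1-\sigma=\frac{q_o}H+\sum_ys(y)\sigma_y,\qquad\sigma_y=S(q(y)/H),\qquad w=HT(\sigma).$$
The function $\alpha=T/T'=\sigma\omega D/(\omega D+\eta\sigma)$ is smooth on $[0,1]$ and satisfies $c\sigma\omega\le\alpha\le\sigma$. Since $d\sigma_y/d\ell=-\alpha(\sigma_y)$,
$$\zeta:=\frac{d\sigma}{d\ell}=\frac{q_o}H+\sum_ys(y)\alpha(\sigma_y)\le\omega,\qquad \zeta_0:=\zeta(0)=\frac W{H_0}\le1 .$$
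Each $\ell$-derivative of $\alpha(\sigma_y)$ is $\alpha(\sigma_y)$ times a bounded function. Therefore $|\zeta^{(j)}|\le C_j\zeta$, and in particular $\zeta\le\zeta_0+C\sigma$. The function $\hat\sigma=\sigma/\zeta_0$ has $\hat\sigma(0)=0$, $\hat\sigma'(0)=1$, and uniformly bounded derivatives of each order on $[0,1]$. Now
$$z=\frac wW=e^\ell\,\hat\sigma\,\frac{T(\sigma)}{\sigma},\qquad F=\hat\sigma\,\frac{R(\sigma)}{r\sigma}.$$
Both expressions vanish at $\ell=0$ with derivative one. Both have uniformly bounded derivatives on a fixed interval on which $\sigma\le1/2$. The inverse function theorem gives the claims about $F$ near zero, together with $\hat\sigma\ge\frac12\min(z,\tau_0)$.

Next, $R'=r(1+\eta)^2/D^2$ and
$$\frac1\alpha+\frac1\zeta\ge\frac1\sigma+\frac\eta{\omega D}+\frac1\omega=\frac{1+\eta}{\sigma\omega D}.$$
Hence
$$w\Pi'(w)=\frac{mR'}{1/\alpha+1/\zeta}\le\frac{(1+\eta)mr\sigma\omega}{D}\le(1+\eta)mr.$$
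Divide the first inequality by $w=HT(\sigma)$ and use the weighted arithmetic–geometric mean inequality $D/(1+\eta)\ge\omega^{\eta/(1+\eta)}$. This gives $\Pi'\le mr\omega/H$, that is, $F'\le\omega H_0/H$. Finally,
$$\frac{d\log(H/\omega)}{d\log w}=\frac{1+\zeta/\omega}{1+\zeta/\alpha}\ge c\,\frac{\sigma(\omega+\zeta)}{\sigma\omega+\zeta}\ge c\,\frac{\sigma}{\sigma+\zeta}\ge c\,\frac{\hat\sigma}{1+\hat\sigma}\ge c_0\frac z{1+z}.$$
Integrating yields $H/(\omega H_0)\ge(1+z)^{c_0}$. ∎

For rival states of total mass $n$ or $n-1$, (A.1) gives $H_0\ge W\ge cm$, so $v\le C$. Uniformly over such states,
$$\pi_m(x,s)\le vq(x),\qquad\Delta\pi_m(x,s)\le v\Delta q(x), \tag{A.2}$$
and in both inequalities the ratio of the two sides is $1+O(q(x+1)/W)$.

We also record two facts about integer states.

**(F1)** If the total weight tends to infinity and the largest weight is negligible relative to it, then $H_0$ is asymptotic to the total weight and all shares vanish. To see this, evaluate (2.1) at $1\pm\epsilon$ times the total weight.

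**(F2)** If some firm has weight $\gg m$, then any group of firms of total weight $O(m)$, together with the outside option, has vanishing share. Otherwise $S(z)\le z$ would give $H=O(m)$, and the large firm alone would have share at least $1-o(1)$.

**Proof of Proposition 3.1.** Lemma A.1 gives $\Delta\pi_m(x,s)\le Cm/(1+x)$ for all $s$. By Lemma 3.1, for fixed $m$ all best responses are bounded by a common constant and vanish beyond a common state. Such strategies form a compact cube.

On this cube, $f$ varies continuously and has a uniform geometric tail. The bounded profit function $\pi_m(\cdot,nf)$, its optimal value, and the best response therefore vary continuously at each state. Brouwer's theorem applies. ∎

### A.2 Two lemmas on equilibria

From now on, $\tilde H,\tilde v,W,F_m$ denote $H_0,v,W,F$ at $\tilde s$, and $\pi=\pi_m(\cdot,\tilde s)$.

**Lemma A.2.** *Let $v_m\ge0$ be bounded, and let $\Omega_m$ be events determined by $s_0$. Suppose that $(v(s_t)-v_m)\mathbf 1_{\Omega_m}\to0$ in probability for each $t$. Then*
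$$E[\Gamma_m(x,s_0)\mathbf 1_{\Omega_m}]=P(\Omega_m)\hat G_m(x)+o(1),$$
*where $\hat G_m(x)$ is the loss from using $\mu^{(m)}$ in the single-firm problem with profit $v_mq$. If $v_m=\tilde v$, then $\hat G_m(x)\to0$.*

*Proof.* The rivals' paths do not depend on the firm's actions. Replacing the firm's profit by $v_mq$ therefore changes the payoff of every strategy by at most
$$\sum_t\beta^t\sum_{y\le x+t}E\big[\,|\pi_m(y,s_t)-v_mq(y)|\ \big|\ s_0\big].$$
By (A.2) and dominated convergence, the expectation of this quantity on $\Omega_m$ tends to zero. After the replacement, observing the rivals has no value. This proves the first claim. The same estimate with $\tilde s$ in place of $s_t$ proves the second. ∎

**Lemma A.3.** *If $\theta=1$, then $\limsup\tilde v\le1$. If $\theta>1$, then $\tilde v\to0$.*

*Proof.* Otherwise $\tilde v\to v>0$ along a subsequence, with $\lim_x v\Delta q(x)>1$. Then $\tilde H=O(m)$, and (A.1) gives $\limsup_m f[Y,\infty)\le C/q(Y)$. So the distributions $f$ are tight.

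On the other hand, $\Delta\pi(x)\to v\Delta q(x)$ for each $x$. By (3.1), $\liminf_m M(x)>1$ for all $x$ beyond some $x_0$. By (3.2), for fixed $x<y$ we eventually have $f(y)\ge\gamma\rho^{x_0}f(x)$. Summing over arbitrarily many $y$ gives $f(x)\to0$ for every $x$, contradicting tightness. ∎

### A.3 Proof of Theorem 4.1

**The case $\theta\le1$.** Here $\Delta\pi$ is uniformly bounded. Fix $\epsilon>0$. We claim that $\Delta\pi(x)\le1-2c$ for $x\ge\epsilon\tilde H/2$, with $c$ depending on $\epsilon$. If $\theta<1$, this follows from (A.2). If $\theta=1$, it follows from Lemma A.3 and
$$\Delta\pi(x)\le\tilde v\,\Delta q(x)\big(1+q(x)/\tilde H\big)^{-c_0}.$$
By (3.1), $M(x)\le1-c$ for $x\ge\epsilon\tilde H$. By (3.2), $f$ decays geometrically from that point on. Since $\tilde H\ge cm$ and $q(x)\le C(1+x)$, we obtain
$$n\sum_{y:\,q(y)>\epsilon\tilde H}f(y)q(y)\to0\qquad\text{for every }\epsilon>0.$$
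The equation defining $\tilde H$ now gives
$$n\sum_yf(y)q(y)\sim\tilde H. \tag{A.3}$$

At any given time, the probability that some rival has weight above $\epsilon\tilde H$ tends to zero. The sum of the rivals' weights, truncated at that level, has mean $(1+o(1))\tilde H$ and variance at most $(\epsilon+o(1))\tilde H^2$. Since $\epsilon$ is arbitrary, Chebyshev's inequality and (F1) give $H_0(s_t)/\tilde H\to1$ in probability. Lemma A.2 with $v_m=\tilde v$ gives the AME property.

**The case $\theta>1$.** Let $X=X_m$ be the largest integer with
$$\tilde v\,\theta(2X)^{\theta-1}\le\frac1{2k^2}. \tag{A.4}$$
By Lemma A.3, $X\to\infty$, and (A.4) is asymptotically an equality. By (3.1) and (A.2), $M<k^{-2}$ on $[0,2X]$. There is thus no investment on this interval, and $f(x)=f(0)\rho^x$ there.

*Step 1: $N:=nf(X,\infty)$ is bounded.* Suppose that $N\to\infty$ along a subsequence. Let $Y$ be the larger of $X$ and an integer median of $f$. Then
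$$f[0,Y]\ge\tfrac12,\qquad nf[Y,\infty)\ge\min(N,n/2)\to\infty.$$
By (A.1), $W/q(Y)\to\infty$. For each fixed integer $j\geq 1$, it follows that $\Delta\pi(x)\sim\tilde v\Delta q(x)$ uniformly for $x\le3jY$. Hence
$$M\ge(1-o(1))\,2^{-\theta}k^{-2}j^{\theta-1}\qquad\text{on }[jY,2jY].$$
Choose $j$ so large that $h(M)\ge2\log(1/\rho)$ on this interval. Since $h\ge\log\rho$ everywhere, (3.2) with $y=2jY$ gives $f(x)\le\gamma^{-1}\rho^{jY}$ for $x\le Y$. Then $f[0,Y]\to0$, a contradiction.

This bounds the expected number of investing firms and shows that $f(x)\to(1-\rho)\rho^x$. By Chebyshev's inequality, at any given time the firms in $[0,2X]$ have total weight $(Q+o(1))n$ and largest weight $o(n)$, in probability.

*Step 2: the gain from deviating.* Let $\Omega_m$ be the event that all rivals start in $[0,X]$. Its probability is $(1-N/n)^{n-1}=e^{-N}+o(1)$. On $\Omega_m$, the rivals remain in $[0,2X]$ for $X$ periods. By (F1), $v(s_t)\to r/(aQ)$ in probability on this event.

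Apply Lemma A.2 with $v_m=r/(aQ)$. Starting from $x$, the strategy $\mu^{(m)}$ invests nothing for $X$ periods. By (3.1) and (A.2), its investments are bounded by a polynomial in the state, uniformly in $m$. Thus $\hat G_m(x)\to G(x)$, and
$$E[\Gamma_m(x,s_0)\mathbf 1_{\Omega_m}]=e^{-N}G(x)+o(1). \tag{A.5}$$
Since $\Delta q\to\infty$, Lemma 3.1 shows that never investing is not optimal for the profit $rq/(aQ)$. So $G(y)>0$ for some $y$. A firm that never invests reaches $y$ from any $x$ with positive probability, and hence $G(x)>0$ for all $x$. As $\Gamma_m\ge0$, we conclude that $\liminf\mathcal E_m(x)>0$.

*Step 3: the two events.* All $n$ firms lie in $[0,X]$ with probability $e^{-N}+o(1)$. Together with (F1), this proves the claim about event 1.

For event 2, first let $\eta>0$, so that $S<1$. In the equation defining $\tilde H$, the outside option and the states in $[0,X]$ contribute $O(m/\tilde H)=o(1)$. States above $X$ with weight at most $\epsilon_1\tilde H$ contribute at most $N\epsilon_1$, which is below $1/4$ for a small fixed $\epsilon_1$. The remaining states therefore have $\tilde s$-mass at least $1/2$.

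With probability at least $\frac12(1-N/n)^{n-1}$, one firm is in such a state and all others are in $[0,X]$. Since $\tilde H\gg m$, (F2) applies. For $\eta=0$, the claim follows from Theorem 4.2, whose proof does not use this step. ∎

### A.4 Proof of Theorem 4.2

*Step 1: $J$ is strictly decreasing.* Put $\nu=1/\lambda$ and $z=u^\theta$. By the implicit function theorem, the solution of $\sigma=S(zT(\nu(1-\sigma)))$ is smooth in $(z,\nu)$ near $[0,1]\times\{0\}$, and it vanishes at $\nu=0$. Hence $\Psi(z,\nu)=R(\sigma)/(r\nu)$ is smooth there. It depends only on $\eta$.

With $\vartheta=\eta/(1+\eta)$, both $T(\sigma)$ and $R(\sigma)/r$ equal $\sigma+\vartheta\sigma^2+O(\sigma^3)$. Therefore
$$\Psi=z+\nu z(\vartheta-z)+O(\nu^2),\qquad \partial_\nu\partial_z\log\Psi_z\big|_{\nu=0}=-2 .$$
Now $P_\lambda'(u)/P_\lambda'(1)=u^{\theta-1}\Psi_z(u^\theta,\nu)/\Psi_z(1,\nu)$. For $0<u<1$, this ratio is thus strictly decreasing in $\lambda$ beyond some $\lambda_0(\eta)>1$. Uniformly in $u$ and $\theta$,
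$$\log\frac{P_\lambda'(u)}{P_\lambda'(1)}=(\theta-1)\log u+\frac{2(1-u^\theta)}\lambda+O(\lambda^{-2}). \tag{A.6}$$
When $\eta=0$, (4.2) shows that we may instead take $\lambda_0=0$. The ratio tends to one as $u\to1$, and $h$ is strictly increasing near one. So $J$ is strictly decreasing on $(\lambda_0,\infty)$.

It now suffices to show that every subsequence of equilibria has a further subsequence along which the conclusions hold for some root above $\lambda_0$. By Proposition 3.1, this also proves that a root exists.

*Step 2: rescaling.* Let $L=W^{1/\theta}\ge(cm)^{1/\theta}$ and $\kappa_m=\tilde vL^{\theta-1}$.

Suppose that $\eta>0$. Lemma A.1 implies $F_m''(0)\le-c_0$. It then provides $\tau<\min(\tau_0,1/\lambda_0)$, depending only on $\eta$, such that $F_m'\ge1/2$ and $(zF_m''/F_m')'\le-c_0/2$ on $[0,\tau]$. Pass to a subsequence along which $F_m\to F$ in $C^3[0,\tau_0]$. Set $\bar u=\tau^{1/\theta}$, and take $\bar\theta$ close enough to one that $c_0\theta>\theta-1$.

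If $\eta=0$, then $F_m=F=z/(1+z)$ for all $m$, and $\bar u$ will be a large constant.

In both cases, define
$$\varphi(u)=\theta u^{\theta-1}F'(u^\theta),\qquad\bar\varphi(u)=\theta u^{\theta-1}(1+u^\theta)^{-c_0}.$$
The elasticity of $\varphi$ is $\theta-1+\theta zF''(z)/F'(z)$ at $z=u^\theta$. It is strictly decreasing, so $\varphi$ is strictly unimodal on $[0,\bar u]$. The continuous function $\bar\varphi\ge\varphi$ vanishes at zero and at infinity.

By the mean value theorem, $\Delta\pi(x)/\kappa_m=L^{1-\theta}\Delta q(x)F_m'(z_x)$ for some $z_x\in[q(x)/W,q(x+1)/W]$. Use $\Delta q(x)\sim\theta x^{\theta-1}$ for large $x$, and $L^{1-\theta}\to0$ for bounded $x$. Together with (3.1), this gives, uniformly in $x$,
$$\frac{M(x)}{\kappa_m}=\varphi(x/L)+o(1)\quad(x\le\bar uL),\qquad\frac{M(x)}{\kappa_m}\le\bar\varphi(x/L)+o(1)\quad(\text{all }x). \tag{A.7}$$

*Step 3: the coexistence point.* Define
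$$\Phi_\kappa(u)=\int_0^uh(\kappa\varphi(u'))\,du',\qquad\kappa_*=\sup\{\kappa:\Phi_\kappa\le0\text{ on }[0,\bar u]\}\in(0,\infty).$$
We can arrange that
$$\kappa_*\sup_{u\ge\bar u}\bar\varphi(u)<1. \tag{A.8}$$
For $\eta=0$, this holds for large $\bar u$, because $\kappa_*$ is nonincreasing in $\bar u$.

For $\eta>0$, the supremum is at most $\theta(1+\tau)^{1-1/\theta-c_0}$, which tends to $(1+\tau)^{-c_0}$ as $\theta\downarrow1$. Fix $\kappa\in(1,(1+\tau)^{c_0})$. With $C$ from Lemma A.1, fix $u_1\in(0,\tau]$ such that $\kappa(1-Cu_1)>1$. Then
$$\Phi_\kappa(u_1)\ge\int_0^{u_1}h\big(\kappa(1-Cu_1)u^{\theta-1}\big)\,du.$$
The right side is positive for $\theta$ near one, so $\kappa_*\le\kappa$. Thus (A.8) holds for $\theta$ below a threshold $\bar\theta>1$ that depends only on $\eta,\gamma,\delta$.

The function $\Phi_\kappa(u)/u$ is jointly continuous and takes the value $\log\rho$ at $u=0$. Its maximum over $[0,\bar u]$ is therefore zero when $\kappa=\kappa_*$. The derivative $\Phi_{\kappa_*}'$ has the sign of $\kappa_*\varphi-1$. By unimodality and (A.8), $\Phi_{\kappa_*}$ decreases, then increases, then decreases. It has exactly one positive zero $u_*$, which satisfies
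$$u_*<\bar u,\qquad\Phi_{\kappa_*}(u_*)=0,\qquad\kappa_*\varphi(u_*)=1. \tag{A.9}$$
Since $h$ is strictly increasing near one, $\Phi_\kappa(u_*)>0$ for $\kappa>\kappa_*$. For each $\kappa<\kappa_*$, we likewise have $\Phi_\kappa(u)\le-cu$ on $[0,\bar u]$.

*Step 4: $\kappa_m\to\kappa_*$.* Let $\kappa\in[0,\infty]$ be a subsequential limit.

Suppose that $\kappa>\kappa_*$. Choose $\kappa'\in(\kappa_*,\kappa)$ and $\epsilon\in(0,u_*)$ with $\Phi_{\kappa'}\le0$ on $[0,\epsilon]$. By (A.7) and monotonicity of $h$,
$$\sum_{x<j\le u_*L}h(M(j))\ge L\Phi_{\kappa'}(u_*)-o(L)\qquad\text{for all }x\le\epsilon L.$$
By (3.2), $f[0,\epsilon L]\to0$. Then (A.1) gives $W\ge cn(\epsilon L)^\theta=cn\epsilon^\theta W$, which is impossible.

So $\kappa\le\kappa_*$. By (A.7), uniformly for $x\le\bar uL$,
$$\sum_{0<j\le x}h(M(j))=L\Phi_\kappa(x/L)+o(1)\,x .$$
By (A.7) and (A.8), every later term is at most $-c$. If $\kappa<\kappa_*$, it follows that $f(x)\le\gamma^{-1}e^{-cx}$ for all $x$. Then $\tilde H\le q_o+n\sum_xf(x)q(x)=O(m)$, contradicting Lemma A.3.

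Hence $\kappa=\kappa_*$. The same estimate now shows that, for every $\epsilon>0$, there is $c_\epsilon>0$ with
$$f(x)\le\gamma^{-1}e^{-c_\epsilon x}\qquad\text{whenever }|x/L-u_*|\ge\epsilon. \tag{A.10}$$

*Step 5: identifying the limit.* By (A.4), $2X/L\to u_0>0$, where
$$\kappa_*\theta u_0^{\theta-1}=\frac1{2k^2}<1=\kappa_*\varphi(u_*)\le\kappa_*\theta u_*^{\theta-1}.$$
So $u_0<u_*$. By (A.10), the firms above $X$ with $|x/L-u_*|\ge\epsilon$ have vanishing expected number and vanishing expected weight. The firms in $[0,X]$ have expected weight $O(m)=o(\tilde H)$.

Pass to a subsequence along which $N\to\lambda<\infty$ and $W/\tilde H\to\zeta_*\in[0,1]$. The equation defining $\tilde H$ gives
$$\lambda\,S(\zeta_*u_*^\theta)=1 .$$
Thus $\lambda>0$ and $\zeta_*>0$. When $\eta>0$, we also get $\lambda\ge u_*^{-\theta}\ge1/\tau>\lambda_0$.

Now insert a firm of weight $(uu_*)^\theta W$, with $0<u\le1$, into (2.1). Since $H\ge\tilde H$, the same groups remain negligible. The ratio $\tilde H/H$ converges to the unique solution $\xi$ of
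$$S(u^\theta\zeta_*u_*^\theta\xi)+\lambda S(\zeta_*u_*^\theta\xi)=1.$$
The firm's share therefore converges to the share that defines $P_\lambda(u)$. Its profit is $mr(W/\tilde H)F_m((uu_*)^\theta)$, so
$$P_\lambda(u)=\zeta_*F((uu_*)^\theta),\qquad P_\lambda'(u)=\zeta_*u_*\varphi(uu_*).$$
By (A.9), $J(\lambda)=\Phi_{\kappa_*}(u_*)/u_*=0$. Also $\kappa_m=mrW/(\tilde HL)$, and hence
$$\frac{u_*L}{m}\to\frac{r\zeta_*u_*}{\kappa_*}=rP_\lambda'(1).$$
In particular, $X=\Theta(m)$.

The variable $K_m$ is binomial with parameters $n$ and $N/n$, which proves part 1. The qualities in part 2 follow from (A.10). The shares follow from (F2), since asymptotically equal weights give asymptotically equal shares. Part 3 follows from $f(x)=f(0)\rho^x$ on $[0,X]$ and a union bound. ∎

### A.5 Proof of Theorem 4.3

The AME property follows from Theorem 4.1. By (3.1), (A.2), and Lemma A.3,
$$\limsup_mM(x)\le1-(1-\beta)(x+3)^{-1/2}.$$
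Since $h(1-z)\le-cz$ on $[0,1]$, (3.2) gives $\limsup_mf(x)\le Ce^{-c\sqrt x}$, with constants depending only on $\beta,\gamma,\delta$. Let $Q_c=C\sum_xq(x)e^{-c\sqrt x}<\infty$.

If $q$ were uniformly integrable along a subsequence, then $\limsup\sum_xf(x)q(x)\le Q_c$ along it. But (A.3) and Lemma A.3 give $\liminf\sum_xf(x)q(x)\ge r/a$. When $r/a>Q_c$, no such subsequence exists.

If $\tilde v$ had a subsequential limit below one, then $M\le\tilde v$ and (3.2) would give uniform geometric tails along that subsequence, and hence uniform integrability. So $\tilde v\to1$, and $\pi_m(x,\tilde s)\to q(x)$ by (A.2). ∎

### A.6 Proofs of Theorem 5.1 and Corollary 6.1

**Theorem 5.1.** Profits and equilibrium investments are bounded by a polynomial in the firm's own state, uniformly in $m$. So $\mathcal E_m(x)=O(1)$, and Theorem 4.1 gives $\mathcal E_m(x)=\Theta(1)$. For the same reason, the second term of $\mathcal B_m(x)$ is $O(1)$.

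The supremum in the first term lies in $[0,mR(1)]$, because both profits tend to $mR(1)$ as $y\to\infty$. Choose $y$ with $q(y)\sim(m\tilde H)^{1/2}$. By (A.2) and Lemma A.3, $\pi_m(y,\tilde s)=o(m)$. With probability bounded away from zero, the rivals have total weight $O(m)$, and then $\pi_m(y,s_0)\sim mR(1)$ by (F2). Hence $\mathcal B_m(x)=\Theta(m)$.

Under the hypotheses of Theorem 4.2, the right side of (A.5) converges to $e^{-\lambda}G(x)$. On $\Omega_m^c$, some rival has quality at least $X-t$ at time $t$, and so has weight $\gg m$ for fixed $t$. This forces $H_0(s_t)/m\to\infty$. Otherwise that rival would have share at least $1-o(1)$, while the other rivals would hold at least $(n-2)S(q(0)/H_0)\ge c$.

So $v(s_t)\to0$ on $\Omega_m^c$. Apply Lemma A.2 with $v_m=0$. Now $\hat G_m(x)$ is the discounted cost of investment, which tends to zero. The event $\Omega_m^c$ therefore contributes $o(1)$. ∎

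**Corollary 6.1.** Equation (4.1) involves only $\theta,\eta,\gamma,\delta$. The function $y\mapsto h(e^y)$ is Lipschitz and has derivative $h'(1)>0$ at zero. For fixed $\ell>0$, (A.6) and dominated convergence give
$$\lim_{\theta\downarrow1}\frac{J\big(\ell/(\theta-1)\big)}{\theta-1}=h'(1)\int_0^1\Big(\log u+\frac{2(1-u)}\ell\Big)du=h'(1)\Big(\frac1\ell-1\Big).$$
Since $J$ is strictly decreasing, its root satisfies $(\theta-1)\lambda\to1$.

If $\eta=0$ and $\lambda$ is fixed, the argument of $h$ in (4.2) is bounded and tends to zero for $u<1$ as $\theta\to\infty$. Thus $J(\lambda)\to\log\rho<0$, and the root tends to zero. ∎
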